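# The Rolling Depth Tests: Point-Wise Control of the Family-Wise Error Rate for Separated Spatial Effects, and the Exact Limit of Localization for Smooth Effects in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster depth tests of Frossard and Renaud give a point-wise meaning to the borders of a cluster in time, provided that the regions of true effect are far enough apart. They leave spatial data as an open problem. We give a spatial counterpart and determine how precisely any such procedure can locate a border.

Call an effect $r$-separated if each null voxel lies in a null ball of radius $r$ (a half-space if $r=\infty$). For independent subjects with symmetric errors, our tests control the family-wise error rate (FWER) at the voxel level for all $r$-separated effects, in any dimension and for any sample size.

We then consider a smooth, strictly separated effect in dimension $d\ge2$ that grows like the $\beta$th power of the distance to its border. Under short-range stationary Gaussian noise, on a fine grid and with many subjects, we find the asymptotically smallest number of false negatives, including its constant. The missed voxels form a rim of width of order $(\varepsilon^2\log(1/\varepsilon))^{2/(4\beta+d+1)}$, where $\varepsilon$ is the noise level, and the local width is an explicit function of the curvature. No procedure with the same guarantee discovers a fixed share of this rim with limiting probability above its level. A refined, computationally heavy version of our tests misses a negligible number of other voxels. For a constant effect on a convex region and $r=\infty$, the discoverable set is a floating body and the loss is proportional to the affine surface area.

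## 1 Introduction

The cluster mass test (Bullmore et al., 1999; Maris and Oostenveld, 2007) detects weak effects in fMRI and M/EEG by pooling adjacent tests. It does not say where an effect begins or ends (Sassenhagen and Draschkow, 2019). Frossard and Renaud (2021) addressed this for signals in time. Their cluster depth tests examine each time point from the head and from the tail of its cluster, and keep it only if both examinations succeed. The guarantee is asymptotic and concerns clusters with at most one region of true effect.

These authors point out that a point in space can be approached along many paths, so that it is unclear what its depth should be. Two questions follow. What replaces the head and the tail of a spatial cluster? And how close to the true border can a point-wise claim come?

### 1.1 Error Rates and Existing Procedures

A procedure returns a set $R$ of significant voxels. Its FWER is the probability that $R$ contains a null voxel, and its false negatives are the non-null voxels outside $R$. Strong control bounds the FWER by $\alpha$ for every configuration of effects. Like Frossard and Renaud, we ask for this bound on all configurations whose null gaps are not too narrow.

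The max-$T$ procedure (Westfall and Young, 1993) has strong control. It is asymptotically the best single threshold under sparsity and block dependence (Meinshausen et al., 2011), but it does not pool voxels. The confidence regions of Sommerfeld et al. (2018) also threshold a point-wise statistic. Rosenblatt et al. (2018) and Goeman et al. (2023) bound the number of active voxels in a cluster, which need not identify them. Cao and Wu (2021) estimate the borders of clustered signals in one dimension.

Closest to our first algorithm are interval-wise and ball-wise testing (Pini and Vantini, 2017; Olsen et al., 2023). They keep a point when every interval or ball through it is rejected, and control the error for each null interval or ball separately. Confidence statements on the whole null set of a random field go back to Perone Pacifico et al. (2004).

Rates for estimating smooth or convex regions from noisy images are well understood (Korostelev and Tsybakov, 1993; Brunel, 2013). From this area we take rolling-ball conditions (Walther, 1997), the probing of a boundary from outside (Goldenshluger and Zeevi, 2006) and scans over elongated windows (Arias-Castro et al., 2005). These works do not require the reported set to lie inside the true one. To our knowledge, the exact cost of that requirement was not known.

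In this article, the head and the tail are replaced by all the balls of radius $r$ through a voxel. For independent subjects with symmetric errors, this gives finite-sample control of the FWER on $r$-separated effects (Theorem 2). The main result is a pair of matching asymptotic bounds on the false negatives (Theorems 1 and 3). They hold for $d\ge2$, smooth and strictly separated effects, short-range stationary Gaussian noise, a fine grid and many subjects.

Section 2 gives the model, Section 3 the limit that applies to all procedures, and Section 4 the tests that reach it. Section 5 contains examples. All proofs are in Appendix A.

## 2 Massively Univariate Tests on a Spatial Grid

The voxels form the grid $G=\{h,2h,\dots,1\}^d$, of size $m=h^{-d}$. For each of $n$ subjects we observe the difference between two conditions,

$$Y_i(s)=\theta(s)+E_i(s),\qquad s\in G,\tag{1}$$

and we test $H_{0:s}:\theta(s)=0$. Control of the FWER will need only the following assumption.

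**(S)** The error maps $E_1,\dots,E_n$ are independent, and each $E_i$ has the same law as $-E_i$.

We write $\langle f,g\rangle=m^{-1}\sum_s f(s)g(s)$ and $\|f\|^2=\langle f,f\rangle$. Deterministic maps on $G$ are extended by zero to $h\mathbb Z^d$.

Fix $r\in(0,\infty]$. A **probe** is a closed ball of radius $r$, or a closed half-space if $r=\infty$. It is null if $\theta$ vanishes at all its voxels. The **hull** of $\theta$ is the set of voxels that lie in no null probe. It contains the support of $\theta$, and we call $\theta$ **$r$-separated** when the two are equal.

For finite $r$, such an effect may have several regions, concavities and holes, as long as a ball of radius $r$ can reach every null voxel. For $r=\infty$, the hull consists of the voxels in the convex hull of the support. If moreover $d=1$, saying that $s$ is in the hull means that the effect has started by time $s$ and has not ended before it.

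## 3 False Negatives at the Border of a Region

The results on power are asymptotic as $m\to\infty$. The quantities $d\ge2$, $r$, $\alpha\in(0,1)$, $\theta$ and $\rho$ are fixed, while $n$ and $\sigma$ may vary.

**(A1) Smooth effect.** We have $\theta=b\,\psi_+^\beta$ with $\beta\ge0$ and $b,\psi\in C^\infty(\mathbb R^d)$, where $\psi_+^0=1\{\psi>0\}$. The region $A=\{\psi>0\}$ is nonempty and its closure lies in $(0,1)^d$. The function $b$ does not vanish on this closure, and $\nabla\psi\neq0$ wherever $\psi=0$.

**(A2) Strict separation.** If $r<\infty$, there is $r'>r$ such that, at each point of $\partial A$, the open ball of radius $r'$ tangent from outside is disjoint from $A$. If $r=\infty$, then $A$ is convex with positive principal curvatures.

**(A3) Noise.** The $E_i$ are independent copies of a centered stationary Gaussian field on $h\mathbb Z^d$, with covariance $\sigma^2\rho(x)$ at lag $hx$. The function $\rho$ is absolutely summable, has an everywhere positive Fourier transform, and is normalized by $\sum_x\rho(x)=1$.

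Define

$$\varepsilon^2=\frac{\sigma^2}{nm},\qquad \gamma=2\beta+\frac{d+1}2,\qquad \delta=\frac{d-1}{2\gamma}\,\varepsilon^2\log\frac1\varepsilon,\qquad t=\delta^{1/\gamma}.\tag{2}$$

**(A4) Sizes.** We have $\varepsilon\to0$, $n/\log m\to\infty$, and $h\,m^{c}\le t\le m^{-c}$ for some $c>0$. If $\beta=0$, no voxel lies within $m^{-3}$ of $\partial A$.

The cases $\beta=0$ and $\beta=1$ are abrupt and linear onsets. Assumption (A3) covers independent noise, and exponential or Gaussian autocovariances with a fixed range in voxels. By the Borel–Cantelli lemma, the last condition in (A4) eventually holds for almost every translate of $A$.

The **depth** of a voxel is the smallest amount of effect that a probe must cover in order to reach it. The **rim** is the part of $A$ of depth at most $\delta$:

$$D(s)=\min_{\text{probes }B\ni s}\|\theta1_B\|^2,\qquad W=\{s\in A\cap G:D(s)\le\delta\}.$$

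For $y\in\partial A$, let $\kappa_1(y),\dots,\kappa_{d-1}(y)$ be the principal curvatures, taken positive for a ball. Put

$$a(y)=|b(y)|\,|\nabla\psi(y)|^\beta,\qquad K(y)=\prod_{l=1}^{d-1}\Big(\kappa_l(y)+\frac1r\Big).$$

Each factor of $K$ is positive by (A2). The width of the rim at $y$ will turn out to be

$$p^*(y)=\left(\frac{\delta\,K(y)^{1/2}}{c_0\,a(y)^2}\right)^{1/\gamma},\qquad c_0=(2\pi)^{(d-1)/2}\,\frac{\Gamma(2\beta+1)}{\Gamma(\gamma+1)}.\tag{3}$$

**Theorem 1.** *Assume (A1)–(A4).*

*(a) The rim contains $|W|\sim m\int_{\partial A}p^*(y)\,dy$ voxels, where $dy$ is surface measure.*

*(b) Let $R$ be any sequence of procedures whose FWER under the noise (A3) is at most $\alpha$ for every $r$-separated effect, smooth or not. Then, under $\theta$ and for every $\eta>0$,*

$$\limsup_{m\to\infty}\ \mathrm{Prob}\big(|R\cap W|\ge\eta|W|\big)\le\alpha .$$

*The procedures may be randomized and may be designed with knowledge of $\theta$, $\sigma$ and $\rho$.*

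The proof is in Appendix A.2. Its idea is that a probe pushed a distance of order $t$ into $A$ cuts out a thin lens. The border has room for about $M=t^{-(d-1)/2}$ disjoint lenses. Erasing the effect on $M^{1/4}$ random lenses leaves it $r$-separated. When each lens carries less effect than $\delta$, the data do not reveal this change, and a procedure that enters many lenses also enters an erased one. We borrow this kind of mixture from sparse detection (Ingster, 1997; Donoho and Jin, 2004).

## 4 Point-Wise Significance in Space: the Rolling Depth Tests

### 4.1 The Rolling Depth Tests Algorithms

We say that a probe is *cleared* once we have rejected the hypothesis that it is null. For a weight map $f$, let

$$T(f)=\frac{\sum_i\langle Y_i,f\rangle}{\big(\sum_i\langle Y_i,f\rangle^2\big)^{1/2}},\qquad 0/0=0 .$$

This is an increasing function of the one-sample Student statistic of the weighted masses $\langle Y_i,f\rangle$. The effect fills only a thin lens of a probe at the border, so we search inside each probe with flat windows.

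> **Algorithm 1: Rolling depth tests.**
>
> 1. Call a window any nonempty set of voxels cut out by an ellipsoid.
> 2. Compute $\max_S|T(1_S)|$ over all windows $S$, for each of the $2^n$ sign flips of the subjects. Let $c_\alpha$ be the $(1-\alpha)$-quantile of these values.
> 3. Clear each probe that contains a window with $|T(1_S)|>c_\alpha$.
> 4. Declare a voxel significant if all probes containing it are cleared.

Algorithm 1 reaches the right order of magnitude. The exact constant needs more, because the mean $z$-score of a critical lens is only half of the Bonferroni threshold $\sqrt{2\log M}$. We therefore select promising lenses with a few pilot subjects, and use the most negative statistic among them to bound the most positive null statistic.

Comparing the two tails is the idea behind mirror thresholds (Barber and Candès, 2015). Those compare counts and can fail under dependence (Zhang, 2026). Here we compare maxima, which concentrate under any dependence between voxels.

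For $j\ge1$, let $\mathcal Q_j$ be the set of closed cubes in $[0,1]^d$ with side $2^{1-j}$, edges parallel to the axes and corners in $2^{-j}\mathbb Z^d$. These cubes keep the mistakes of the pilot local.

> **Algorithm 2: Refined rolling depth tests.**
>
> 1. Clear probes as in Algorithm 1, at level $\alpha/2$.
> 2. From the first $n_0<n$ subjects, compute a map $\hat\theta$ and a number $\hat\varepsilon>0$.
> 3. For all integers $j,k\ge1$ and all $Q\in\mathcal Q_j$, form the group of probes
> $$\mathcal G(j,k,Q)=\{B:\ \|\hat\theta1_{B\cap Q}\|\ge k\hat\varepsilon,\ \ \|\hat\theta1_B\|\le2^jk\hat\varepsilon\}.$$
> Compute $T_B=T(\hat\theta1_{B\cap Q})$ on the other $n-n_0$ subjects. Clear a member $B$ if
> $$T_B+\min_{B'\in\mathcal G(j,k,Q)}T_{B'}>\tau_{jk}:=\sqrt{32\log\big(16\,k(k+1)\,2^{j(d+1)}/\alpha\big)}.$$
> 4. Declare a voxel significant if all probes containing it are cleared.

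Since $|T_B|\le\sqrt n$, only finitely many groups matter.

### 4.2 Details on the Pilot Estimate

Any pilot is valid. For optimality we use penalized least squares, in the manner of Barron et al. (1999). Take $n_0=\lceil n/\log m\rceil$ and let $\bar Y_0$ be the mean map of the pilot subjects. Let $\hat\sigma^2$ be their sample variance averaged over voxels, and set $\hat\varepsilon^2=\hat\sigma^2/(nm)$.

Let $\mathcal D_q$ be the set of maps $b'(\psi')_+^{\beta'}$, where $b'$ and $\psi'$ are real trigonometric polynomials of period 2 and degree at most $q$ in each variable. Their coefficients and $\beta'\ge0$ are multiples of $2^{-q}$ in $[-q,q]$. We choose $\hat\theta$ to minimize

$$\|\bar Y_0-f\|^2+\mathrm{pen}(q),\qquad \mathrm{pen}(q)=\hat\varepsilon^2(\log m)^2q^{d+1},\tag{4}$$

over $q\ge1$ and $f\in\mathcal D_q$. This uses no knowledge of $A$, $b$, $\beta$, $\sigma$ or $\rho$.

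### 4.3 Control of the FWER, Optimality and Limitations

**Theorem 2.** *Assume only (1) and (S), with any $d\ge1$, $m$, $n$ and $\theta$. For either algorithm, with probability at least $1-\alpha$, all significant voxels lie in the hull of $\theta$. In particular, the FWER is at most $\alpha$ for every $r$-separated effect.*

**Theorem 3.** *Assume (A1)–(A4).*

*(a) There is a constant $C_1$ such that, with probability tending to one, either algorithm declares significant every voxel of $A$ at distance more than $C_1t$ from $\partial A$.*

*(b) With the pilot of Section 4.2, the output $R$ of Algorithm 2 satisfies*

$$\big|(A\cap G)\setminus(W\cup R)\big|=o_P(|W|).$$

*Its number of false negatives is therefore at most $(1+o_P(1))\,m\int_{\partial A}p^*(y)\,dy$.*

The proofs are in Appendices A.3 and A.4. By Theorem 1, no procedure with the same guarantee improves this number by a fixed factor with limiting probability above $\alpha$.

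The results have three limitations.

- They do not give strong control over all configurations. A null gap too narrow for a probe belongs to the hull and may be declared significant.
- Optimality is proved only under (A1)–(A4). This excludes $d=1$, regions with corners and long-range noise.
- Algorithm 2 shows that the limit is attainable, but is not meant for routine use. Its pilot is an exhaustive search, and $\tau_{jk}$ is too large for typical sample sizes. Algorithm 1 needs no pilot and has polynomially many windows. It stays valid with any smaller fixed set of windows.

## 5 Examples

Table 1 evaluates (3) for images and volumes.

| Dimension | Abrupt onset ($\beta=0$) | Linear onset ($\beta=1$) |
|---|---|---|
| $d=2$ | $\big(L/(4\sqrt2)\big)^{2/3}$ | $\big(15L/(32\sqrt2)\big)^{2/7}$ |
| $d=3$ | $\big(L/(2\pi)\big)^{1/2}$ | $\big(3L/(2\pi)\big)^{1/4}$ |

*Table 1: Width $p^*(y)$ of the rim, with $L=\varepsilon^2\log(1/\varepsilon)\,K(y)^{1/2}/a(y)^2$.*

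Take $d=3$, $\beta=1$, a fixed $\sigma$ and $n=\lceil\log^2m\rceil$, so that (A4) holds. The rim then has width of order $(m\log m)^{-1/4}$. By comparison, the mean of a voxel-wise $z$ statistic reaches the Bonferroni threshold only at a distance of order $(\log m)^{-1/2}$ from the border.

Now take $\theta=1_A$ and $r=\infty$. Then $D$ is, up to normalization, the half-space depth of Tukey (1975) among the voxels of $A$. What remains after removing the rim is the grid version of the convex floating body (Bárány and Larman, 1988; Schütt and Werner, 1990). Under (A1)–(A4), the optimal number of false negatives is asymptotic to

$$m\left(\frac{d-1}{(d+1)\,c_0}\,\varepsilon^2\log\frac1\varepsilon\right)^{2/(d+1)}\int_{\partial A}K(y)^{1/(d+1)}\,dy .$$

The integral is the affine surface area of $A$. Its link with the volume of a floating body is classical. Theorems 1 and 3 show that a floating body is also the limit of point-wise inference, and they identify which one.

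## 6 Conclusion

Examining a cluster from its head and its tail has a spatial counterpart, which is to examine every ball of radius $r$ through a voxel. For independent subjects with symmetric errors, this controls the FWER on $r$-separated effects in finite samples. For smooth, strictly separated effects in short-range stationary Gaussian noise with $d\ge2$, and in the regime (A4), the voxels that can be discovered are asymptotically those of depth greater than $\frac{d-1}{4\beta+d+1}\,\varepsilon^2\log(1/\varepsilon)$. Reaching this limit with a fast algorithm remains open.

## Appendix A: Proofs

We use three known results.

**(F1)** (Talagrand, 1988.) If $F$ is convex and 1-Lipschitz on $\mathbb R^n$ and $\xi$ is uniform on $\{-1,1\}^n$, then $\mathrm{Prob}(|F(\xi)-\mathrm{med}\,F(\xi)|>x)\le4e^{-x^2/8}$.

**(F2)** Balls, half-spaces and ellipsoids have finite Vapnik–Chervonenkis dimension, so they cut out at most $m^C$ subsets of $G$. For any probability measure and $x\in(0,1]$, the probes can be split into at most $(2/x)^C$ cells within which symmetric differences have measure at most $x$ (Dudley, 1978). Here $C$ depends only on $d$.

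**(F3)** (Wiener's lemma.) Under (A3), $\rho$ has an absolutely summable convolution inverse $\tilde\rho$, and $\sum_x\tilde\rho(x)=1$.

Except in Appendix A.3, we assume (A1)–(A4) and take $m$ large. The positive constants $c,C$ do not depend on $m$ and may change from line to line. Put $M=t^{-(d-1)/2}$ and $u=\sqrt{2\log M}$. By (2) and (A4),

$$u^2\asymp\log m,\qquad m^{-C}\le\varepsilon\le m^{-c},\qquad \delta\sim\varepsilon^2u^2/4.\tag{5}$$

On $A$ we have $|\theta|\asymp\mathrm{dist}(\cdot,\partial A)^\beta$. As $\partial A$ is a compact smooth hypersurface, for any point $x$ and $h\le w\le w'$,

$$\#\{s\in h\mathbb Z^d:\mathrm{dist}(s,\partial A)\le w,\ |s-x|\le w'\}\le Cm\,w\,w'^{\,d-1}.\tag{6}$$

Call a family of maps *slowly varying* if $\|f(\cdot+e)-f\|=o(\|f\|)$ uniformly, for each lattice step $e$ of length $h$. Summing over lags with dominated convergence gives, uniformly in such a family,

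$$\langle f,\rho*f\rangle\sim\|f\|^2\sim\langle f,\tilde\rho*f\rangle.\tag{7}$$

### A.1 Geometry of the Lenses

Let $\nu(y)$ be the outer unit normal at $y\in\partial A$. Let $B(y,p)$ be the probe centered at $y+(r-p)\nu(y)$, or $\{x:(x-y)\cdot\nu(y)\ge-p\}$ if $r=\infty$. Its *lens* is $B(y,p)\cap A$.

**Lemma 1.** *The effect $\theta$ is $r$-separated. There is $p_0>0$ such that the following hold uniformly in $y\in\partial A$.*

*(i) For $0<p\le p_0$, the lens of $B(y,p)$ lies within $p$ of $\partial A$ and within $C\sqrt p$ of $y$.*

*(ii) For $t\le p\le p_0$, the probe $B(y,p)$ contains an ellipsoid with at least $cmp^{(d+1)/2}$ voxels, on which $\theta$ has constant sign and $|\theta|\ge cp^\beta$. Hence $\|\theta1_{B(y,p)}\|^2\ge cp^\gamma$. Call a probe deep if it meets $A$ and is not of the form $B(y,p)$ with $0<p\le p_0$. Deep probes have the same properties with $p=p_0$.*

*(iii) If $p/t$ stays in a compact subset of $(0,\infty)$, then $\|\theta1_{B(y,p)}\|^2\sim\delta\,(p/p^*(y))^\gamma$.*

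*(iv) Let $0<p\le P$ with $h\le P\le p_0$, let $Q$ be convex, and let $f=\theta1_{B(y,p)\cap Q}$. Then $\|f(\cdot+e)-f\|^2\le CP^\gamma\sqrt{h/P}$ for each lattice step $e$.*

*Proof.* By (A2), $B(y,0)$ is disjoint from $A$. A point outside $A$ at distance at most $r$ from $A$ lies in $B(y,0)$, where $y$ is a nearest boundary point. A point farther away is the center of a probe disjoint from $A$. So $\theta$ is $r$-separated.

Write $x=y+v-z\nu(y)$, with $v$ tangent at $y$ and expressed in the principal directions.

(i) The probe $B(y,p)$ is $B(y,0)$ translated by $p$, which gives the first claim. If $r<\infty$, a point $x$ of the lens satisfies

$$|x-y|^2+2z(r-p)\le2rp,\qquad |x-y|^2+2zr'\ge0,$$

because it is inside the probe and outside the tangent ball of radius $r'$. For $p\le r$, these give $(1-r/r')|x-y|^2\le2rp$. If $r=\infty$, positive curvature and compactness give $c|x-y|^2\le z\le p$. In both cases $|v|\le C\sqrt p$ and $|z|\le Cp$.

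In this range, Taylor's formula and the equation of the probe give

$$\psi(x)=|\nabla\psi(y)|\Big(z-\tfrac12\sum_l\kappa_lv_l^2+O(p^{3/2})\Big),\qquad x\in B(y,p)\iff z\le p-\frac{|v|^2+(p-z)^2}{2r}.\tag{8}$$

(ii) Take the ellipsoid centered at $v=0$, $z=p/2$, with normal semi-axis $p/4$ and tangential semi-axes $\zeta\sqrt p$. If $\zeta$ and then $p_0$ are small enough, (8) shows that it lies in the probe and that $\psi\ge cp$ on it. All its axes are much longer than $h$, which gives the count. The sign is constant because $b$ does not vanish on $A$.

Now consider a deep probe. If it is a half-space, or a ball centered outside the closure of $A$, it equals $B(y,p)$ with $p>p_0$. Here $y$ is the support point, or the point of $\partial A$ nearest to the center. The probe then contains the ball of radius $p_0/4$ around $y-(p_0/2)\nu(y)$. The same holds if its center lies in the closure of $A$ within $p_0/2$ of its nearest boundary point $y$. Otherwise we take the ball of radius $p_0/4$ around its center. For small $p_0$, each of these balls lies in $A$ at distance at least $p_0/4$ from $\partial A$, as required.

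(iii) Rescale $(v,z)$ to $(v/\sqrt p,z/p)$. The grid cells then have diameter $O(h/p)\to0$. The function $p^{-2\beta}\theta^2 1_{B(y,p)}$ is bounded and has bounded support. By (8), it converges uniformly outside any neighborhood of two paraboloids. Its Riemann sum therefore converges. Integrating first in $z$, and returning to the original coordinates, we obtain

$$\|\theta1_{B(y,p)}\|^2\sim\frac{a(y)^2}{2\beta+1}\int_{\mathbb R^{d-1}}\Big(p-\tfrac12\sum_l(\kappa_l+1/r)v_l^2\Big)_+^{2\beta+1}dv=\frac{c_0\,a(y)^2p^\gamma}{K(y)^{1/2}}.$$

The last step uses $\int_{\mathbb R^{d-1}}(1-|v|^2)_+^{2\beta+1}dv=\pi^{(d-1)/2}\Gamma(2\beta+2)/\Gamma(\gamma+1)$. Now apply (3).

(iv) Only pairs $(s,s+e)$ with an end in the lens contribute, and $|\theta|\le CP^\beta$ at both ends. They are of three kinds.

- By (6), at most $CmP^{(d-1)/2}\sqrt{hP}$ pairs have $s$ within $2\sqrt{hP}$ of $\partial A$.
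- Each grid line has at most two pairs with exactly one end in the convex set $B(y,p)\cap Q$. At most $CmhP^{(d-1)/2}$ lines meet the lens.
- On the remaining $O(mP^{(d+1)/2})$ pairs, $|\nabla\theta|\le CP^\beta/\sqrt{hP}$ along the segment. So $f$ changes by at most $CP^\beta\sqrt{h/P}$.

Adding the three contributions gives the bound. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $y(s)$ be a point of $\partial A$ nearest to $s$. For fixed $\lambda>0$, put

$$W_\lambda=\{s\in A\cap G:\mathrm{dist}(s,\partial A)\le\lambda p^*(y(s))\}.$$

Since $p^*/t$ is a fixed positive continuous function and $h=o(t)$, normal coordinates give $|W_\lambda|\sim\lambda m\int p^*$.

If $s\in W_\lambda$, then $s\in B(y(s),\lambda p^*(y(s)))$. Lemma 1(iii) gives $D(s)\le(\lambda^\gamma+o(1))\delta$.

Let $s$ be any other voxel of $A$, and let $B\ni s$. If $B$ is deep, or $B=B(y,p)$ with $p\ge Ct$ for a large $C$, Lemma 1(ii) gives $\|\theta1_B\|^2\ge\lambda^\gamma\delta$. Otherwise Lemma 1(i) gives $|y-y(s)|=O(\sqrt t)$ and

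$$p\ge\mathrm{dist}(s,\partial A)\ge(\lambda-o(1))\,p^*(y).$$

Hence $D(s)\ge(\lambda^\gamma-o(1))\delta$ by Lemma 1(iii). Applying these two bounds at nearby values of $\lambda$, we get

$$\#\{s\in A\cap G:D(s)\le\lambda^\gamma\delta\}\sim\lambda\,m\int_{\partial A}p^*\qquad\text{for each }\lambda>0.\tag{9}$$

This proves (a). In particular $|W|\asymp mt$, and $W_\lambda\subset W$ for $\lambda<1$.

**Part (b), step 1: a cover by lenses.** Fix $0<\lambda<\lambda'<1$, with $\lambda$ so close to 1 that $|W\setminus W_\lambda|\le\eta|W|/2$. Let $y_1,\dots,y_J$ be a maximal $\zeta\sqrt t$-separated subset of $\partial A$, for a small fixed $\zeta$. Then $J\asymp M$. Put $B_j=B(y_j,\lambda'p^*(y_j))$ and $\theta_j=\theta1_{B_j}$.

For $s\in W_\lambda$, choose $y_j$ within $\zeta\sqrt t$ of $y(s)$. The coordinates of $s$ at $y_j$ satisfy

$$|v|\le(\zeta+o(1))\sqrt t,\qquad -Ct\le z\le\lambda p^*(y_j)+C\zeta^2t+o(t),$$

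with $C$ independent of $\zeta\le1$. By (8), $s\in B_j$ if $\zeta$ is small enough. So the lenses cover $W_\lambda$.

By Lemma 1(i) and (6), each lens meets $O(1)$ others and has $O(|W|/J)$ voxels. Let $H=\{j:R\cap B_j\ne\emptyset\}$. Then $|R\cap W|\ge\eta|W|$ implies $|H|\ge c_1J$ for a constant $c_1>0$. It remains to bound the probability of this last event.

**Step 2: erasing lenses.** Let $\bar E$ be the mean of the $n$ error fields on $h\mathbb Z^d$. Define

$$\xi_j=\varepsilon^{-2}\langle\bar E,\tilde\rho*\theta_j\rangle,\qquad c_{jk}=\mathrm{Cov}(\xi_j,\xi_k)=\varepsilon^{-2}\langle\theta_j,\tilde\rho*\theta_k\rangle,\qquad \ell_j=e^{-\xi_j-c_{jj}/2}.$$

Then $\mathrm{Cov}(E_i(s),\xi_j)=\theta_j(s)$, $\mathbb E\ell_j=1$ and $\mathbb E\ell_j\ell_k=e^{c_{jk}}$.

The $\theta_j$ are slowly varying by Lemma 1(iii) and (iv). Hence (5) and (7) give $c_{jj}\sim\frac12\lambda'^{\gamma}\log J$. Also $\sum_{j,k}|c_{jk}|\le C\varepsilon^{-2}\big\|\sum_j|\theta_j|\big\|^2$ by (F3), and the lenses have bounded overlap. Let $g_{jk}=|c_{jk}|+1\{\text{lenses $j$ and $k$ meet}\}$. For some fixed $\eta_0>0$ we obtain

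$$\max_{j,k}|c_{jk}|\le(\tfrac12-2\eta_0)\log J,\qquad\sum_{j,k}g_{jk}=O(J\log J).\tag{10}$$

We claim that, for every $S\subset\{1,\dots,J\}$,

$$\mathbb E\Big[\prod_{j\in S}\ell_j\,\Big(1\{H\cap S\neq\emptyset\}-\sum_{j\neq k\in S}g_{jk}\Big)_+\Big]\le\alpha.\tag{11}$$

If two lenses of $S$ meet, the left side is zero. Otherwise, $\prod_{j\in S}\ell_j\exp(-\sum_{j<k\in S}c_{jk})$ is the Gaussian density that changes the mean of every $Y_i$ to $\theta-\sum_{j\in S}\theta_j$. This effect is $r$-separated, because its new null voxels lie in the probes $B_j$, $j\in S$, which are now null. Under it, $H\cap S\ne\emptyset$ is a false positive and has probability at most $\alpha$. The inequality $(1-x)_+\le e^{-x}$ now gives (11).

**Step 3: averaging.** Let $\omega=J^{-3/4}$. Average (11) with the probability weights $\omega^{|S|}(1+\omega)^{-J}$. Put

$$\mathcal L=\prod_j\frac{1+\omega\ell_j}{1+\omega},\qquad\pi_j=\frac{\omega\ell_j}{1+\omega\ell_j}.$$

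The weight of $S$ times $\prod_{j\in S}\ell_j$ equals $\mathcal L$ times the probability of $S$ under independent inclusions with probabilities $\pi_j$. By Jensen's inequality,

$$\mathbb E\Big[\mathcal L\,\Big(1-\prod_{j\in H}(1-\pi_j)-\sum_{j\ne k}g_{jk}\pi_j\pi_k\Big)_+\Big]\le\alpha.\tag{12}$$

By (10), each of

$$\mathbb E\sum_{j\ne k}g_{jk}\pi_j\pi_k,\qquad \mathrm{Var}\Big(\omega\sum_j\ell_j\Big)=\omega^2\sum_{j,k}(e^{c_{jk}}-1),\qquad\omega^2\,\mathbb E\sum_j\ell_j^2$$

is $O(J^{-2\eta_0}\log J)$. So the double sum in (12) is $o_P(1)$. Moreover $\mathcal L\ge1-o_P(1)$, because

$$\log\mathcal L\ge\omega\sum_j(\ell_j-1)-\tfrac12\omega^2\sum_j\ell_j^2 .$$

Each $\xi_j$ is centered with variance $O(\log J)$. Hence all but $o_P(J)$ indices satisfy $\xi_j\le\frac12\eta_0\log J$. For those, (10) gives $\omega\ell_j\ge J^{-1+\eta_0/2}$. On the event $|H|\ge c_1J$, it follows that

$$\prod_{j\in H}(1-\pi_j)\le\Big(1+\omega\sum_{j\in H}\ell_j\Big)^{-1}=o_P(1).$$

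The integrand of (12) is nonnegative, and is at least $1-o_P(1)$ on this event. Therefore $\limsup\mathrm{Prob}(|H|\ge c_1J)\le\alpha$. ∎

### A.3 Proof of Theorem 2

A significant voxel outside the hull lies in a null probe that has been cleared. It suffices to bound the probability of clearing a null probe.

For Algorithm 1, this is the usual max-$T$ argument. Restrict the maximum to the windows on which $\theta$ vanishes. It then depends only on the errors, whose law is invariant under sign flips by (S). It exceeds its own sign-flip quantile with probability at most $\alpha$, and that quantile is at most $c_\alpha$. All windows inside a null probe are of this kind.

For Algorithm 2, Step 1 costs $\alpha/2$. Condition on the pilot, fix a group, and let $I$ be the set of its null probes, assumed nonempty. By (S), we may replace the remaining errors $E_i$ by $\xi_iE_i$, with independent uniform signs $\xi_i$, and condition on the $E_i$. For $B\in I$ we then have $T_B=\xi\cdot v_B$, with fixed vectors of length at most one.

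The function $F(\xi)=\max_{B\in I}\xi\cdot v_B$ is convex and 1-Lipschitz. The minimum of $T_{B'}$ over the group is at most its minimum over $I$, which is $-F(-\xi)$. Clearing a member of $I$ therefore implies

$$F(\xi)-F(-\xi)>\tau_{jk}.$$

The variables $F(\xi)$ and $F(-\xi)$ have the same law, so one of them is then more than $\tau_{jk}/2$ from their common median. By (F1), this has probability at most

$$8e^{-\tau_{jk}^2/32}=\frac{\alpha}{2}\cdot\frac{2^{-j(d+1)}}{k(k+1)}.$$

As $|\mathcal Q_j|\le2^{jd}$, the sum over all groups is at most $\alpha/2$. ∎

### A.4 Proof of Theorem 3

Consider a family of at most $m^C$ nonzero weight maps, chosen independently of the $n'\sim n$ subjects used in $T$. Dividing the average of the $\langle Y_i,f\rangle$ by its standard deviation gives

$$X(f)=\mu(f)+Z(f),\qquad\mu(f)=\sqrt{\frac{n'}n}\,\frac{\langle\theta,f\rangle}{\varepsilon\,\langle f,\rho*f\rangle^{1/2}},\qquad Z(f)\sim N(0,1).$$

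We have $T(f)=\sqrt{n'}\,X(f)/\sqrt{X(f)^2+\chi_f^2}$, where $\chi_f^2$ is chi-squared with $n'-1$ degrees of freedom. By a union bound and $n/\log m\to\infty$, $\chi^2_f/n'\to1$ uniformly in probability. The expression for $T(f)$ is increasing in $X(f)$, and $u^2=o(n')$. So, for each fixed real $x$, with probability tending to one and simultaneously in $f$,

$$|Z(f)|\le Cu,\qquad\text{and}\qquad X(f)\ge xu\ \Longrightarrow\ T(f)\ge(x-o(1))\,u.\tag{13}$$

**Part (a).** Hoeffding's inequality for random signs and (F2) give $c_{\alpha/2}\le\sqrt{2\log(4m^C/\alpha)}\le Cu$. Let $B$ be deep, or let $B=B(y,p)$ with $C_1t\le p\le p_0$. The window $S$ of Lemma 1(ii) has

$$|\mu(1_S)|\ge c\,(C_1t)^{\gamma/2}/\varepsilon\ge c\,C_1^{\gamma/2}u,$$

where $c$ does not depend on $C_1$. Apply (13) to the maps $\pm1_S$. For $C_1$ large, all these probes are cleared with probability tending to one. By Lemma 1(i), they include every probe through a voxel of $A$ farther than $C_1t$ from $\partial A$.

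**Part (b), step 1: the pilot.** We show that there is a deterministic sequence $\Lambda\to\infty$ with $\Lambda=m^{o(1)}$ such that, with probability tending to one,

$$c\le\hat\varepsilon/\varepsilon\le C,\qquad\|\hat\theta-\theta\|\le\Lambda\varepsilon.\tag{14}$$

The first claim holds because $\hat\sigma^2/\sigma^2$ has mean $\rho(0)>0$ and variance $O(1/m)$.

Fix $\zeta>0$ and let $q^*=\lceil m^\zeta\rceil$. Extend $b$ and $\psi$ from $[0,1]^d$ to smooth 2-periodic functions. Truncate their Fourier series at degree $q^*$, and round the coefficients and $\beta$ to multiples of $2^{-q^*}$. The uniform errors are smaller than any power of $1/m$.

The resulting $f^*\in\mathcal D_{q^*}$ satisfies $\|f^*-\theta\|\le\varepsilon$. For $\beta>0$, this follows from the Hölder continuity of $(x,\beta')\mapsto x_+^{\beta'}$ for bounded $x$ and $\beta'$ near $\beta$. For $\beta=0$, (A4) gives $|\psi|\ge cm^{-3}$ on $G$, so no sign changes.

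Let $\bar E_0=\bar Y_0-\theta$. We have $\mathrm{Var}\langle\bar E_0,f\rangle\le C\varepsilon^2(\log m)\|f\|^2$ and $\log|\mathcal D_q|\le Cq^{d+1}$. By a union bound, with probability tending to one, for all $q$ and all $f\in\mathcal D_q$,

$$2|\langle\bar E_0,f-f^*\rangle|\le\tfrac12\sqrt{\mathrm{pen}(q)}\,\|f-f^*\|\le\mathrm{pen}(q)+\tfrac1{16}\|f-f^*\|^2 .$$

Comparing (4) at $\hat\theta$ and at $f^*$ gives

$$\|\hat\theta-\theta\|^2\le\varepsilon^2+\mathrm{pen}(q^*)+\tfrac18\|\hat\theta-\theta\|^2+\tfrac18\varepsilon^2 .$$

Hence $\|\hat\theta-\theta\|\le\varepsilon m^{\zeta(d+1)}$ with probability tending to one. Letting $\zeta\to0$ slowly enough proves (14). From now on we condition on a pilot that satisfies (14).

**Step 2: choice of the groups.** Fix $\eta\in(0,1/4)$. Let $j$ be the smallest integer with $2^j\ge\Lambda^3$, and let $k=\lceil(\frac12+\eta)u\varepsilon/\hat\varepsilon\rceil$. Then

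$$2^j=m^{o(1)},\qquad k\hat\varepsilon\sim(\tfrac12+\eta)u\varepsilon,\qquad\tau_{jk}=o(u).$$

Call $Q\in\mathcal Q_j$ *good* if $\|(\hat\theta-\theta)1_Q\|\le\varepsilon$, and bad otherwise. Each voxel lies in at most $3^d$ cubes, so at most $3^d\Lambda^2$ cubes are bad. By (6), the number of voxels that lie in a bad cube and within $C_1t$ of $\partial A$ is

$$O\big(\Lambda^2\,mt\,2^{-j(d-1)}\big)=o(|W|).\tag{15}$$

**Step 3: the means.** Let $Q$ be good, $B\in\mathcal G(j,k,Q)$ and $f=\hat\theta1_{B\cap Q}$. Then

$$0<k\hat\varepsilon-\varepsilon\le\|\theta1_B\|\le2^jk\hat\varepsilon+\Lambda\varepsilon=\varepsilon m^{o(1)}.$$

By Lemma 1(ii), $B=B(y,p)$ with $0<p\le P$, for a common bound $P\ge t$ with $P=tm^{o(1)}$.

By Lemma 1(iv) and $h/t\le m^{-c}$, a lattice step changes $\theta1_{B\cap Q}$ by $o(\varepsilon)$ in norm. The map $f$ is within $\varepsilon$ of $\theta1_{B\cap Q}$, and $\|f\|\ge k\hat\varepsilon\asymp u\varepsilon$. So the maps $f$ are slowly varying. Since $\langle\theta,f\rangle\ge\|f\|^2-\varepsilon\|f\|$, (7) gives, uniformly,

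$$\mu(f)\ge(\tfrac12+\eta-o(1))\,u.\tag{16}$$

**Step 4: the noise.** Fix a good cube $Q$ and a set $U\subset\partial A$ of diameter $O(\sqrt t)$. Consider the members $B(y,p)$ of $\mathcal G(j,k,Q)$ with $y\in U$ and $p\le P$. By Lemma 1(i) and (6), the union $V$ of their lenses has

$$\|\theta1_V\|^2\le CP^\gamma=\varepsilon^2m^{o(1)}.$$

Apply (F2) to the measure on $G$ proportional to $\theta^21_V$. These members split into $m^{o(1)}$ cells within which $\|\theta1_B-\theta1_{B'}\|\le\varepsilon$. As $Q$ is good, the corresponding weights satisfy $\|f-f'\|\le2\varepsilon$.

The norm $\langle f,\rho*f\rangle^{1/2}$ is equivalent to $\|f\|$ by (A3). Hence $Z(f)-Z(f')$ has standard deviation $O(1/u)$ within a cell. There are at most $m^C$ such differences in all, so their maximum is $O_P(1)$.

For any collection of $N$ cells, a union bound over one representative per cell now gives $\max|Z(f)|\le\sqrt{2\log N}+O_P(1)$. The border is covered by $O(M)$ sets $U$, and there are $m^{o(1)}$ cubes. We obtain

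$$\max|Z(f)|=o_P(u)\quad\text{for one pair }(Q,U),\text{ uniformly in the pair,}\tag{17}$$

$$\max|Z(f)|\le(1+o_P(1))\,u\quad\text{over all good cubes and all their members.}\tag{18}$$

By (16) and (18), with probability tending to one, all these members have $X(f)\ge-u/2$. By (13), every good cube then satisfies

$$\min_{B'\in\mathcal G(j,k,Q)}T_{B'}\ge-(\tfrac12+o(1))\,u.\tag{19}$$

**Step 5: the voxels.** Let $s$ be a voxel of $A$ within $C_1t$ of $\partial A$ that lies in no bad cube and has $D(s)>(1+4\eta)^2\delta$. Let $Q\in\mathcal Q_j$ be the cube whose center is nearest to $s$. It is good, and it contains the ball of radius $2^{-j-1}\gg\sqrt t$ around $s$.

Consider any probe $B=B(y,p)\ni s$ with $p\le C_1t$. By Lemma 1(i), $|y-s|=O(\sqrt t)$ and the lens lies in $Q$. By (5), (6) and (14),

$$\|\hat\theta1_{B\cap Q}\|\ge\sqrt{D(s)}-\varepsilon\ge k\hat\varepsilon,\qquad\|\hat\theta1_B\|\le Cu\varepsilon+\Lambda\varepsilon\le2^jk\hat\varepsilon .$$

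So $B\in\mathcal G(j,k,Q)$. By (16), (17) and (13), with probability tending to one uniformly in $s$, all these probes satisfy

$$T_B\ge(\tfrac12+\tfrac\eta2-o(1))\,u .$$

Together with (19) and $\tau_{jk}=o(u)$, this shows that Step 3 of Algorithm 2 clears them all. There are $O(|W|)$ such voxels $s$. By Markov's inequality, this conclusion fails for only $o_P(|W|)$ of them.

By the proof of (a), with probability tending to one, Step 1 of the algorithm clears all other probes through these voxels. It also clears all probes through the voxels of $A$ farther than $C_1t$ from the border.

Apart from $o_P(|W|)$ voxels, which include those counted in (15), every false negative outside $W$ therefore has $\delta<D(s)\le(1+4\eta)^2\delta$. By (9), there are $\big((1+4\eta)^{2/\gamma}-1+o(1)\big)|W|$ such voxels. Since $\eta$ is arbitrary, (b) follows. ∎
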